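# Leveraging Hidden Confounders for Single-Task Identifiability in Neural Network Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for supervised representations under unrestricted mixing typically need as many tasks as latent factors, and they exclude hidden confounders of the target. We show that confounders can take the place of those tasks. Consider a linear causal model whose latent factors are observed through an arbitrary injective measurable function. Suppose that every factor is an effect of the target or shares a hidden confounder with it. We prove that, for generic coefficients and noise densities, one scalar regression task identifies any number of factors up to an affine transformation. The latent dimension, the number of confounders and the noise distributions may all be unknown. For general tasks, we determine exactly which subspace a task identifies, and we give an explicit counterpart for Gaussian mixture noise. Finally, two differently confounded tasks recover the individual factors, their causal roles and their causal coefficients, whereas one task cannot.

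## 1 Introduction

A feature can be correlated with a regression target because it causes the target, because the target causes it, or because the two have a hidden common cause. When the features are themselves latent, a learner has to recover them before it can tell these cases apart.

Chen et al. (2024) study this problem with a family of tasks, each of which divides the latent factors into causes and effects of its target. They first recover $d$ factors up to a linear map, using $d$ tasks with linearly independent regression weights. They then use the spurious factors, in a Gaussian model, to reduce the ambiguity to permutations and scaling. Two questions remain. Can spurious correlations also undo the *non-linear* part of the mixing, which is the step that costs $d$ tasks? And can anything be recovered under hidden confounding, which their model excludes (their Figure 4c)?

We answer both affirmatively for non-Gaussian noise. Consider
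$$z_j=u+\eta_j\quad(j=1,\dots,d),\qquad y=z_1+\dots+z_d+\alpha u+\varepsilon,\qquad x=f(z),$$
where only $(x,y)$ is observed. If $\alpha=0$, the target is informative about the sum of the factors and nothing else. For generic $\alpha\ne0$ and generic noise densities, the same single target determines all of $z$ up to an affine map, whatever $d$ and the injective function $f$ may be.

### 1.1 Contributions

1. **One task suffices for linear identifiability.** This holds generically whenever each factor is an effect of the target or is confounded with it. The competing model may have arbitrary noise distributions and any number of confounders (Theorem 3.4).
2. **We determine what a general task identifies.** Every factor with a spurious link contributes one dimension, while all unconfounded causes together contribute only one (Theorem 3.6).
3. **We give an explicit family with the same criterion.** It consists of finite Gaussian mixtures with unequal component variances, and needs no genericity assumption on the noise (Theorem 3.7).
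4. **Two tasks identify the factors and their causal coefficients**, despite confounding and non-linear mixing. This number is optimal (Corollary 3.10).

### 1.2 Organization of the Paper

Section 2 places the results in the literature. Section 3 defines the model, states the theorems and examines their assumptions. Section 4 gives examples, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

### 2.1 Linear ICA and Hidden Confounders

A linear causal model with hidden confounders is an instance of overcomplete independent component analysis (ICA), since it has more sources than observed variables. The uniqueness of its mixing matrix is well understood (Kagan et al., 1973; Eriksson & Koivunen, 2004; Wang & Seigal, 2024). Hoyer et al. (2008) apply this theory to causal effects, and Xu et al. (2026) treat latent confounding with several domains. In these models the observed variables are linear in the sources. In ours, only the scalar target is.

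### 2.2 Conditional Prior Models for Non-Linear ICA

Independence alone does not identify a non-linear mixture (Hyvärinen & Pajunen, 1999). An auxiliary variable helps if the factors are conditionally independent given it (Hyvärinen et al., 2019; Khemakhem et al., 2020), or follow a suitable conditional exponential family (Lu et al., 2022).

Two special cases of our model belong to this literature. If all factors are unconfounded effects, the target is an auxiliary variable in the sense of Hyvärinen et al. (2019), whose theorem applies under smoothness and variability assumptions. With one factor and no confounder, the model is closely related to the post-nonlinear model of Zhang & Hyvärinen (2009). In the presence of confounders, however, $p(z\mid y)$ is in general neither factorized nor a finite-dimensional exponential family.

Other results use one intervention per factor (Buchholz et al., 2023), or restrict the mixing to be piecewise affine (Kivva et al., 2022) or triangular (Montagna & Locatello, 2026).

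### 2.3 Structural Approaches to Identifiability

Sparse dependence of tasks on factors yields identifiability when the collection of tasks is rich enough (Lachapelle et al., 2023; Fumero et al., 2023; Park et al., 2026). Our model extends the causal graph of Chen et al. (2024), and we follow their division into two stages.

The closest single-task theorem we know is due to Ahuja et al. (2022). It assumes that the rescaled factors are i.i.d., with a polynomial log-density whose degree grows with $d$. It also assumes that the map between the true and learned factors is analytic, with a polynomial log-Jacobian. It has no confounders. Theorem 3.6(b) shows that, without spurious links, some restriction on the mixing is unavoidable.

## 3 Identifiable Representation Learning from Confounded Tasks

### 3.1 Problem Formulation

A *model* consists of an injective Borel map $f:\mathbb R^d\to\mathbb R^n$ and $T$ tasks. In each task we observe the distribution of $(x,y)$, where
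$$z=\gamma y+Bu+\eta,\qquad y=w\cdot z+\alpha\cdot u+\varepsilon,\qquad x=f(z).\tag{1}$$
The vector $u$ contains finitely many hidden variables, possibly none. The coordinates of $s=(\eta,u,\varepsilon)\in\mathbb R^m$ are independent and non-constant, and we call them *noise variables*. Everything except $d$ and $f$ may depend on the task, whose index $t$ we usually omit.

Factor $j$ is a *cause* if $w_j\neq0$ and an *effect* if $\gamma_j\ne0$. Acyclicity means $w\circ\gamma=0$, where $\circ$ is the entrywise product. Let $\beta_k$ be the $k$th column of $B$. Then
$$y=w\cdot\eta+\theta\cdot u+\varepsilon,\qquad \theta_k:=\alpha_k+w\cdot\beta_k .$$
We require $\theta_k\neq0$ for all $k$, so that every hidden variable influences the target. Without $u$, equation (1) has the causal graph of Chen et al. (2024).

Factor $j$ is *linked* if $\gamma_j\ne0$ or $B_{jk}\neq0$ for some $k$. Let $J$ be the set of linked factors, and put
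$$V:=\operatorname{span}\bigl(\{w\}\cup\{e_j:j\in J\}\bigr).$$
A task is *fully linked* if $J=\{1,\dots,d\}$.

The noise densities of the *true* model belong to the space $\mathcal P$ of strictly positive Schwartz probability densities, with the Schwartz topology. This is a $G_\delta$ subset of a separable Fréchet space. By Baire's theorem, *residual* subsets of $\mathcal P^m$, meaning those that contain a countable intersection of dense open sets, are dense.

A *competitor* is any model that induces the same distribution of $(x,y)$ in every task. We mark its quantities with primes. Unless we say otherwise, its dimension and its number of hidden variables are arbitrary, and its noise need not have densities or moments.

The true $z$ has a positive density. By the Lusin–Souslin theorem, the map $\phi=(f')^{-1}\circ f$ is therefore defined, Borel and injective on a set of full Lebesgue measure. We write $z'=\phi(z)$, so that $(z',y)$ has the competitor's distribution in every task.

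### 3.2 Stage 1: Linear Identifiability

**Definition 3.1 (Linear identifiability).** The factors are *linearly identifiable* against a class of competitors if each competitor in the class has $d'=d$ and $z'=Qz+q$ almost surely, for some invertible $Q$ and some vector $q$.

We exclude exceptional coefficients and exceptional noise densities.

**Definition 3.2 (Regular task).** The coefficients of a task are *non-resonant* if, for every $\kappa\in\{0,1,2\}^d$ supported on $J$ with $\kappa\circ w\ne0$, there is a $k$ such that
$$\beta_k\cdot(\kappa\circ w)\notin\{0,\theta_k,2\theta_k\}.\tag{2}$$
The task is *regular* if, in addition, its noise densities lie in the set $\mathcal G\subset\mathcal P^m$ that Appendix A constructs from its coefficients.

Only the following fact about $\mathcal G$ is needed to read the theorems.

**Proposition 3.3.** *For every zero pattern of $(w,\gamma,B)$, Lebesgue-almost every choice of their remaining entries and of $\alpha$ is non-resonant. For every non-resonant choice, $\mathcal G$ is residual in $\mathcal P^m$.*

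We can now state the main result.

**Theorem 3.4 (One task suffices).** *If the true model has a regular, fully linked task, then its factors are linearly identifiable against all competitors, from that task alone.*

The proof is in Appendix B. Since $y$ is a sum of independent terms, weighting the data by $e^{\mathrm i\omega y}$ preserves the product structure of the noise, in the true model and in every competitor. For a regular, fully linked task, suitable high frequencies $\omega$ approximate *any* independent change in the distributions of the noise variables that enter $y$. One task thus simulates an infinite family of interventions, and the competitor has to explain all of them with its finitely many source directions. Applying this to two-point distributions forces linearity along those noise variables. A likelihood-ratio argument handles the remaining ones.

**Remark 3.5.** If all factors in Theorem 3.4 are causes, the proof gives an intrinsic description of the representation. A scalar feature $h(x)$ is affine in $z$ if and only if $(h(x),y)$ is distributed as a linear image of finitely many independent variables.

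For general tasks, the relevant object is the subspace $V_t$.

**Theorem 3.6 (What a task identifies).**

*(a) If task $t$ is regular in both the true model and a competitor, then, up to null sets,*
$$\{v\cdot z+c:v\in V_t,\ c\in\mathbb R\}=\{v'\cdot z'+c:v'\in V'_t,\ c\in\mathbb R\}.$$
*Hence $V_1+\dots+V_T=\mathbb R^d$ implies linear identifiability among models with regular tasks.*

*(b) Suppose that $z$ has the same distribution in all tasks, as is automatic when $T=1$. If $V_1+\dots+V_T\neq\mathbb R^d$, then some competitor with the same coefficients and noise densities has a non-affine $\phi$. If the codimension is at least two, $\phi$ can be taken to be a diffeomorphism.*

The proof is in Appendix C. In particular, on a common input distribution, $d$ tasks are necessary if there are no spurious links.

A residual set need not contain any particular distribution of interest. The next result covers an explicit family.

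**Theorem 3.7 (Gaussian mixture noise).** *Suppose that every true noise distribution is a finite Gaussian mixture with at least two distinct component variances, that every $\alpha_k$ is non-zero, and that $V_1+\dots+V_T=\mathbb R^d$. Consider a competitor whose noise distributions are finite mixtures of non-degenerate Gaussians.*

*Then $d'=d$, and there are finitely many affine bijections such that $\phi$ agrees with one of them at almost every point. Each of them maps the distribution of $(z,y)$ to that of $(z',y)$ in every task. If $\phi$ is continuous and injective on $\mathbb R^d$, then $\phi$ is affine.*

The proof is in Appendix D. Here the mixture components play the part of tasks, and their regression vectors span $V_t$.

### 3.3 Stage 2: Factors, Causal Roles and Causal Coefficients

**Definition 3.8 (Causal identifiability).** The model is *causally identifiable* against a class of competitors if each competitor in the class satisfies $z'=Qz+q$ with $Q$ a permutation and scaling matrix, and
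$$w'_t=Q^{-\top}w_t,\qquad \gamma'_t=Q\gamma_t\qquad\text{for every task } t.$$

This determines the causes and effects of each target, as well as the response of the target to a shift of any factor. We use two conditions.

- **(S1)** In each task, every $\beta_k$ has at least two non-zero entries, and at least one of them belongs to a cause.
- **(S2)** No line through the origin contains a column of $B_t$ for every task $t$.

**Theorem 3.9.** *Under (S1) and (S2), the model is causally identifiable against competitors whose noise variables are non-Gaussian and whose map $\phi$ is an affine bijection.*

**Corollary 3.10 (Two tasks).** *Suppose that two tasks satisfy (S1) and (S2), and that one of them is regular and fully linked. Then, for any $d$, the model is causally identifiable against all competitors with non-Gaussian noise variables.*

*Conversely, a model with a single task that satisfies (S1) and has at least two causes is never causally identifiable, even against competitors with the same collection of noise densities.*

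Both proofs are in Appendix E. Once Stage 1 is available, they rest on the classical theory of overcomplete ICA.

### 3.4 Discussion of Model Assumptions

Theorem 3.4 also allows linear causal relations among the factors. Suppose that $z=\Lambda z+\gamma y+Bu+\eta$ and that the whole graph is acyclic. Then $(I-\Lambda)z$ satisfies (1) with weights $(I-\Lambda)^{-\top}w$, and the linear map can be absorbed into $f$. Stage 2 assumes $\Lambda=0$.

Non-Gaussianity is essential. With Gaussian noise, $p(y\mid z)$ depends on a single linear form of $z$. The construction for Theorem 3.6(b) then rules out identification from one task whenever $d\ge2$.

Arbitrary competitors are covered only when some task is fully linked. Otherwise we require the competitor to be regular, or to have Gaussian mixture noise. Hidden variables that do not influence the target are excluded throughout.

All results concern population distributions. The proof of Theorem 3.4 uses high frequencies and distant tails, and it yields no sample complexity bound.

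## 4 Examples

The table lists what one task identifies when $d\ge2$ and the task is regular.

| Task | $\dim V$ | Linearly identifiable? |
|---|---|---|
| $d$ unconfounded causes | $1$ | No |
| $k\ge1$ unconfounded causes and $d-k$ effects | $d-k+1$ | Among regular models, exactly when $k=1$ |
| $d$ causes sharing a confounder with $y$ | $d$ | Yes, against all competitors |
| Noisy measurements: $z=u+\eta$, $y=\alpha\cdot u+\varepsilon$ | $d$ | Yes, against all competitors |

In the last row $w=0$, so condition (2) is vacuous.

In the example of Section 1, $\theta=d+\alpha$ and $\beta\cdot(\kappa\circ w)$ is a positive integer. Condition (2) therefore holds whenever $2\alpha\notin\mathbb Z$, however small $\alpha$ is. Now add any second task that has a cause and one hidden variable with loadings $(1,2,\dots,d)$. For generic noise in the first task, Corollary 3.10 recovers every factor and the causal coefficients of both targets.

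## 5 Conclusion

Both kinds of spurious correlation, anti-causal and confounded, carry enough information to undo an arbitrary non-linear mixing. When they reach every factor, one generic scalar target does the work of $d$ tasks. A second, differently confounded task then separates the factors and gives their causal coefficients. Estimators with finite-sample guarantees remain to be found, and the Gaussian mixture family is a natural place to begin.

## A Regular Tasks and Proof of Proposition 3.3

Baire category arguments for decompositions of distributions go back to Parthasarathy et al. (1962). We use them to establish three generic properties of the noise.

**Coefficients.** Take $\kappa$ as in Definition 3.2, and $j\in J$ with $\kappa_jw_j\ne0$. Then $\gamma_j=0$, so some $B_{jk}$ is a free entry. Thus $\beta_k\cdot(\kappa\circ w)$ is a non-zero polynomial in the coefficients. It does not involve $\alpha_k$, whereas $\theta_k$ does. Hence (2) fails only on a null set.

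**The core of a task.** For $j\notin J$ we have $z_j=\eta_j$. Put
$$y_0=\sum_{j\notin J}w_jz_j,\qquad \tilde y=y-y_0,\qquad \tilde z=z_J-\gamma_Jy_0.\tag{3}$$
Then $(\tilde z,\tilde y)$ satisfies (1) with noise $(\eta_J,u,\varepsilon)$, and it is independent of $\eta_{J^c}$. We call this fully linked task the *core*.

The set $\mathcal G$ will constrain only the noise of the core, and will impose nothing if $J$ is empty. For the rest of this appendix we may therefore assume that the task is fully linked and non-resonant.

**Source directions.** Write $z=As$ and $y=b\cdot s$. The matrix $A$ has rank $d$. The columns $(a_i,b_i)$ are
$$\eta_j:\ (e_j+w_j\gamma,\ w_j),\qquad u_k:\ (\beta_k+\theta_k\gamma,\ \theta_k),\qquad \varepsilon:\ (\gamma,\ 1).\tag{4}$$
Let $L=\{i:b_i\ne0\}$. Its complement $U$ indexes the $\eta_j$ with $w_j=0$, and for these $a_j=e_j$.

Choose $(y_*,u_*)$ such that $\gamma y_*+Bu_*$ has no zero entry, and fix
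$$r=(-\gamma y_*-Bu_*,\ u_*,\ y_*-\alpha\cdot u_*).$$
Then $Ar=0$, and $r_j\neq0$ for all $j\in U$.

Call $c\in\mathbb R^m$ *admissible* if, for all $\kappa\in\{0,1,2\}^m$, the vector $\kappa\circ c$ lies in the row space of $A$ only when it is zero.

The vector $b$ is admissible. Indeed, suppose $A^\top v=\kappa\circ b$. Then $v_j=0$ whenever $w_j=0$, so $v\cdot\gamma=0$. Hence $v_j=\kappa_jw_j$ for all $j$, and $v\cdot\beta_k\in\{0,\theta_k,2\theta_k\}$ for all $k$. By (2), $v=0$.

We also fix $v_*$ such that $b^*=b-A^\top v_*$ is admissible and has no zero entry. To see that this is possible, fix $\kappa\neq0$. The vectors $v$ for which $\kappa\circ(b-A^\top v)$ lies in the row space form an affine subspace. Suppose this subspace were all of $\mathbb R^d$. Taking $v=0$ shows that $\kappa$ is supported on $U$. Taking $v=e_j$ with $\kappa_j\ne0$ then puts the $j$th coordinate vector in the row space, which contradicts $r_j\neq0$. Since no column in (4) is zero, almost every $v_*$ works.

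We identify a tuple $p$ of densities with their product. For a given $c$, define a complex measure on $\mathbb R^d$ by
$$\Gamma_p^\omega(E)=\int 1\{As\in E\}\,e^{\mathrm i\omega c\cdot s}p(s)\,ds .$$

**Lemma A.1 (Simulated interventions).** *Let $c$ be admissible. The following holds for a residual set of $p\in\mathcal P^m$. For every product probability density $g$ with $g_i=p_i$ whenever $c_i=0$, there are $\omega_n\in\mathbb R$ and $C_n>0$ such that*
$$\sup_{|\nu|\le n}\bigl\|C_n\Gamma_p^{\omega_n+\nu}-\Gamma_g^\nu\bigr\|_{\rm TV}\longrightarrow0.$$

*Proof.* Call a function band-limited if its Fourier transform has compact support. Convolution with a non-negative band-limited Schwartz approximate identity shows that band-limited densities are dense in $\mathcal P$. Countably many of them are $L^1$-dense among all probability densities.

The map $p\mapsto\Gamma^\omega_p$ is a contraction from $L^1$ to total variation. It therefore suffices to fix $n$ and band-limited $g_i\in\mathcal P$ for $c_i\neq0$, and to consider the set of $p$ for which some $\omega$ and $C$ make the supremum smaller than $1/n$. This set is open. We show that it is dense.

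Take band-limited $q\in\mathcal P^m$, and let $[-W,W]$ contain the spectra of all $q_i$ and $g_i$. Put $p_i=q_i$ if $c_i=0$, and otherwise put
$$p_i(s_i)=\frac{q_i(s_i)+\delta g_i(s_i)\bigl(1+\cos(\omega c_is_i)\bigr)}{1+\delta}.$$
For large $\omega$ and all $\delta>0$, these densities lie in $\mathcal P$. For $c_i\ne0$,
$$e^{\mathrm i\omega c_is_i}p_i(s_i)=\sum_{\kappa_i=0}^2e^{\mathrm i\kappa_i\omega c_is_i}h_{i,\kappa_i}(s_i),\qquad h_{i,0}=\frac{\delta g_i}{2(1+\delta)},$$
where each $h_{i,\kappa_i}$ has spectrum in $[-W,W]$.

Expand $\Gamma_p^{\omega+\nu}$ accordingly. The Fourier transform of the term indexed by $\kappa$ can be non-zero at $\xi$ only if
$$\|A^\top\xi+\omega\,\kappa\circ c\|_\infty\le W+n\|c\|_\infty .$$
By admissibility, this has no solution when $\kappa\circ c\neq0$ and $\omega$ is large. The only remaining term is a positive multiple of $\Gamma_g^\nu$, and the multiple does not depend on $\nu$. So $p$ belongs to the set. Finally, with $\omega$ fixed, $p\to q$ as $\delta\to0$. ∎

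The next proof adapts Marcinkiewicz's argument on exponentials of polynomials.

**Lemma A.2 (Polynomial factors).** *The following holds for a residual set of $p\in\mathcal P^m$. Let $I\subseteq L$, let $\chi$ be the characteristic function of $\sum_{i\in I}b_is_i$, and let $D$ be a complex polynomial with $D(0)=0$. If $\chi e^D$ agrees near $0$ with a characteristic function, then $D(\omega)=\mathrm ia\omega-v\omega^2$ with $a\in\mathbb R$ and $v\ge0$.*

*Proof.* The polynomials that vanish at $0$ and are not of this form are a countable union of compact sets $\mathcal K$ of bounded degree. Fix $\mathcal K$, $I$ and a rational $\delta>0$. Consider the tuples of Schwartz densities, not necessarily positive, for which $\chi e^D$ agrees on $[-\delta,\delta]$ with a characteristic function for some $D\in\mathcal K$.

This set is closed. Along a convergent sequence of tuples we may assume that $D$ converges. The characteristic functions then converge uniformly on $[-\delta,\delta]$, so their distributions are tight, and we pass to a weak limit.

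Both $\mathcal P^m$ and the compactly supported tuples are dense in this larger space. It is therefore enough to show that the closed set contains no compactly supported tuple.

For such a tuple, $\chi$ is entire of exponential type. We use two classical facts.

- An entire function $F$ that agrees near $0$ with a characteristic function satisfies $|F(\zeta)|\le|F(\mathrm i\operatorname{Im}\zeta)|$ for all complex $\zeta$ (Lukacs, 1970, §7.1).
- A non-zero entire function of order at most one has modulus at least $\exp(-\rho^{3/2})$ on circles of arbitrarily large radius $\rho$ (Titchmarsh, 1939, §8.7).

Suppose that $D$ has degree $k\ge2$ and leading coefficient $c$. Apply the first fact to $\chi e^D$ and the second to $\chi$, take logarithms and divide by $\rho^k$. In the limit,
$$\operatorname{Re}(c\zeta^k)\le\operatorname{Re}\bigl(c(\mathrm i\operatorname{Im}\zeta)^k\bigr)\qquad(|\zeta|=1).$$
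The left side equals $|c|$ at $k$ points, all of which must lie in $\{\pm\mathrm i\}$. Thus $k=2$ and $c<0$. For any degree, the symmetry $D(-\omega)=\overline{D(\omega)}$ makes the linear coefficient imaginary. Hence $D\notin\mathcal K$. ∎

**Lemma A.3 (Likelihood ratios).** *Put $X_\tau(s)=\sum_{i\in U}\log\bigl(p_i(s_i+\tau r_i)/p_i(s_i)\bigr)$. The following holds for a residual set of $p\in\mathcal P^m$. For each $j\in U$ and $k\in\{1,2\}$, there are $\tau_n$ such that $X_{2\tau_n}-X_{\tau_n}\to s_j^k$ locally uniformly.*

*Proof.* Fix $j$, $k$ and $n$. The existence of a $\tau$ with error below $1/n$ on $[-n,n]^U$ is an open condition on $p$.

For density, take a smooth compactly supported cutoff $\chi:\mathbb R\to[0,1]$ equal to one on $[-n,n]$. For large $\tau$ and each $i\in U$, replace $p_i(\sigma)$ by the normalization of
$$\bigl[1-\chi(\sigma-\tau r_i)-\chi(\sigma-2\tau r_i)\bigr]p_i(\sigma)+\delta\chi(\sigma-\tau r_i)+\delta(\chi h_i)(\sigma-2\tau r_i),$$
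where $h_j(\sigma)=\exp(\sigma^k)$ and $h_i=1$ for $i\neq j$. The new densities lie in $\mathcal P$ and give error zero. They approach $p_i$ if we take $\tau$ large and then $\delta$ small. ∎

Define $\mathcal G$ as the intersection of the sets in Lemmas A.2 and A.3 with those in Lemma A.1 for $c=b$ and $c=b^*$. It is residual, which proves Proposition 3.3. ∎

## B Proof of Theorem 3.4

We use only that $\phi$ is Borel and injective on a set of full measure, and that $(z',y)=(\phi(z),y)$ has the distribution of a task of the form (1).

Apply (4) to the competitor and group proportional columns. This gives
$$\mathbb E\,e^{\mathrm i\xi\cdot z'+\mathrm i\omega y}=R(\xi)\prod_{l=1}^k\psi_l(\omega+\mu_l\cdot\xi),\qquad R(\xi)=\prod_{j:\,w'_j=0}\mathbb E\,e^{\mathrm i\xi_j\eta'_j},\tag{5}$$
with distinct $\mu_l\in\mathbb R^{d'}$ and characteristic functions $\psi_l$. By adding a trivial factor, we may assume $k\ge2$.

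Consider the functions $H(\xi,\nu)=\prod_lh_l(\nu+\mu_l\cdot\xi)$, where the $h_l$ are continuous and complex-valued. Let $\mathcal F$ be the closure of the set of products $RH$ under locally uniform convergence.

For $I\subseteq\{1,\dots,k\}$, put $\mu_I=\sum_{l\in I}\mu_l$. Every such $H$ satisfies
$$\prod_{|I|\text{ even}}H(\xi+|I|\zeta,\ \nu-\zeta\cdot\mu_I)=\prod_{|I|\text{ odd}}H(\xi+|I|\zeta,\ \nu-\zeta\cdot\mu_I),\tag{6}$$
because adding $l$ to $I$ leaves the argument of $h_l$ unchanged. This is the differencing step of the Darmois–Skitovich theorem, in multiplicative form.

### Step 1: Two-point interventions belong to $\mathcal F$

Any constant multiple of (5), with $\omega$ replaced by $\omega_n+\nu$, lies in $\mathcal F$. Apply Lemma A.1 with $c=b$, and integrate the bounded function $e^{\mathrm i\xi\cdot\phi(z)}$. It follows that $\mathcal F$ contains the characteristic function of $(\phi(As),b\cdot s)$ whenever $s_L$ has an arbitrary product density and $s_U$ keeps its own.

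For $\sigma\in\mathbb R^L$, let $K_\sigma$ be the distribution of $\phi(A_L\sigma+A_Us_U)$, and put
$$F_\sigma(\xi,\nu)=\widehat K_\sigma(\xi)\,e^{\mathrm i\nu b_L\cdot\sigma}.$$
Apply Lebesgue's differentiation theorem to a countable convergence-determining family of bounded continuous functions. We obtain a set $\Omega$ of full measure such that, for $\sigma\in\Omega$, the averages of $K$ over shrinking cubes centered at $\sigma$ converge weakly to $K_\sigma$.

Suppose that $\sigma,\sigma'\in\Omega$ differ in exactly one coordinate. A mixture of the uniform densities on two cubes of equal size centered at these points is a product density. Shrinking the cubes gives
$$(1-\rho)F_\sigma+\rho F_{\sigma'}\in\mathcal F\qquad(0\le\rho\le1).\tag{7}$$
Using one cube shows that $F_\sigma\in\mathcal F$ for every $\sigma\in\Omega$.

### Step 2: $\widehat K_\sigma=Re^{P_\sigma}$ for a polynomial $P_\sigma$

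Fix $\sigma\in\Omega$ and let $RH_n\to F_\sigma$. Since $k\ge2$, the functions $G_n=e^{-\mathrm i\nu b_L\cdot\sigma}H_n$ also satisfy (6). On some cylinder $\{|\xi|<a\}\times\mathbb R$, they converge pointwise to $\widehat K_\sigma/R$. This limit is continuous, nowhere zero and independent of $\nu$.

Given $(\xi_*,\nu_*)$, use (6) with $\xi=0$, $\zeta=\xi_*/k$ and $\nu=\nu_*+\zeta\cdot\sum_l\mu_l$. It expresses $G_n(\xi_*,\nu_*)$ as a quotient of products of values whose first arguments are $j\xi_*/k$ with $j<k$. So convergence to a limit with the same three properties extends to $|\xi|<ak/(k-1)$. By iteration, it extends to all $\xi$.

Write the limit as $e^{P_\sigma(\xi)}$, with $P_\sigma$ continuous and $P_\sigma(0)=0$. By (6), the $k$th difference of $P_\sigma$ with step $\zeta$ lies in $2\pi\mathrm i\mathbb Z$. By continuity in $\zeta$, it is zero. A continuous function whose $k$th differences all vanish is a polynomial, by Fréchet's theorem. Since $RG_n\to\widehat K_\sigma$ everywhere, the claim follows.

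### Step 3: The distributions $K_\sigma$ are translates

Take $\sigma,\sigma'$ as in (7). Put
$$\lambda=b_L\cdot(\sigma'-\sigma)\ne0,\qquad \Delta=P_{\sigma'}-P_\sigma,\qquad E(\xi,\nu)=e^{\Delta(\xi)+\mathrm i\lambda\nu}.$$
Near $\xi=0$, the function in (7) divided by $R$ equals $(F_\sigma/R)(1-\rho+\rho E)$. Both this product and its non-vanishing first factor satisfy (6) at $(\xi,\nu)=0$ for small $\zeta$. Hence so does $1-\rho+\rho E$. Comparing the coefficients of $\rho$ gives
$$\sum_I(-1)^{|I|}\exp\bigl(\Delta(|I|\zeta)-\mathrm i\lambda\zeta\cdot\mu_I\bigr)=0 .$$
By analyticity, this holds for all $\zeta$.

Exponentials of distinct polynomials that vanish at the origin are linearly independent. The exponent for $I=\emptyset$ is zero, so the exponent for some non-empty $I$ is also identically zero. Thus $\Delta(\xi)=\mathrm i\lambda\,\xi\cdot\mu_I/|I|$, and
$$K_{\sigma'}\text{ is the translate of }K_\sigma\text{ by }\lambda\mu_I/|I|.\tag{8}$$

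### Step 4: The translation is affine in $\sigma$

Let $c(\sigma)$ be the vector of lower medians of the marginals of $K_\sigma$. By (8), the difference quotients of each coordinate of $c$ along axis-parallel lines in $\Omega$ take finitely many values.

A real function on an infinite subset of $\mathbb R$ with finitely many difference quotients is affine. Indeed, infinitely many points of its graph lie on one line, and a point off that line would make infinitely many different slopes with them.

So $c$ is affine on the part of almost every axis-parallel line that lies in $\Omega$. By Fubini's theorem, we can fix a grid with two points per coordinate such that $c$ agrees almost everywhere with its multi-affine interpolant on this grid. The partial derivatives of that polynomial take finitely many values, so they are constant. Hence $c(\sigma)=M\sigma+c_0$ almost everywhere.

By (8), the distribution $K_\sigma$ recentered at $c(\sigma)$ does not change under a one-coordinate move within $\Omega$. Almost every pair of points is joined by a sequence of such moves. Consequently,
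$$z'=Ms_L+N,\qquad N\text{ independent of }s_L.\tag{9}$$
By Step 2, the characteristic function of $N$ is $Re^P$ for some polynomial $P$.

If $U=\emptyset$, then $N$ is constant. Neither injectivity nor the product form of $R$ has been used so far, so this proves the non-trivial direction of Remark 3.5.

### Step 5: $N$ has independent coordinates

Enlarge the list $(\mu_l)$ so that it contains $M_i/b_i$ for every $i\in L$, where $M_i$ is the corresponding column of $M$. Set $\psi_l=1$ for the new entries. Let $\chi_l$ be the characteristic function of the sum of those $b_is_i$ with $M_i/b_i=\mu_l$.

Near zero, put $D_l=\log\psi_l-\log\chi_l$. Comparing (5) with (9) gives
$$\sum_lD_l(\omega+\mu_l\cdot\xi)=P(\xi)$$
near the origin.

Restrict $\xi$ to a line on which the $\mu_l$ have distinct projections. If a sum of continuous functions of pairwise non-proportional linear forms in two variables is a polynomial near the origin, then each of these functions is a polynomial near zero (Kagan et al., 1973, Lemma 1.5.1). So each $D_l$ is a polynomial near zero.

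Lemma A.2 now gives $D_l(\omega)=\mathrm ia_l\omega-v_l\omega^2$ with $v_l\geq0$. Setting $\xi=0$ shows that $\sum_lv_l=0$, so all $v_l$ vanish. Therefore $P$ is linear and purely imaginary, and a translate of $N$ has characteristic function $R$. By (5), the coordinates of $N$ are independent. Some of them may be constant.

### Step 6: $N$ is affine in $s_U$

Regard $N(s)=\phi(As)-Ms_L$ as a function of $s$, and put $\Theta(s)=(s_L,N(s))$. This map is injective on a set of full measure, because $\phi$ and $A_U$ are injective. Since $Ar=0$,
$$\Theta(s+\tau r)=\Theta(s)+\tau(r_L,r'),\qquad r':=-Mr_L.\tag{10}$$

The distributions of $s$ and $s-\tau r$ are equivalent. Their images under $\Theta$ are a product measure and a translate of it. Injective Borel maps preserve likelihood ratios, and the likelihood ratio of two equivalent product measures factorizes. After cancelling the factors indexed by $L$, we find that $X_\tau$ is almost surely *additive*: it is a sum of functions of the individual coordinates $N_l$.

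Additivity passes to almost sure limits. Indeed, let $\tilde N$ be an independent copy of $N$. A function $F(N)$ is additive exactly when, almost surely,
$$F(N)=\sum_lF(N_l,\tilde N_{-l})-(d'-1)F(\tilde N).$$
By Lemma A.3, both $s_j$ and $s_j^2$ are therefore additive for each $j\in U$.

Write $s_j=\sum_lF_l(N_l)$. The mixed difference of $s_j^2$ in two coordinates $l\neq l'$ vanishes, so
$$\bigl(F_l(N_l)-F_l(\tilde N_l)\bigr)\bigl(F_{l'}(N_{l'})-F_{l'}(\tilde N_{l'})\bigr)=0\quad\text{almost surely}.$$
The two brackets are independent, so at most one $F_l(N_l)$ is non-constant. Thus $s_j=F(N_l)$ for a single index $l=l(j)$.

By (10), for every $\tau$ we have $F(N_l+\tau r'_l)=F(N_l)+\tau r_j$ almost surely. Since $r_j\neq0$, also $r'_l\ne0$. The distribution of $N_l$ is then equivalent to all its translates, and hence to Lebesgue measure. The function $F(\sigma)-r_j\sigma/r'_l$ is almost everywhere invariant under each translation, so it is almost everywhere constant. Therefore $N_{l(j)}$ is affine in $s_j$.

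The variables $s_L$ and $(N_{l(j)})_{j\in U}$ determine $s$. Every other coordinate of $N$ is both independent of them and a function of $s$, so it is constant.

### Conclusion

We have shown that $z'$ is almost surely affine in $s$. It depends on $s$ only through $As$, so $z'=Qz+q$. The matrix $Q$ is injective because $\phi$ is. It is surjective because $A'$ has rank $d'$ and the competitor's noise variables are independent and non-constant, so that $z'$ is not confined to a hyperplane. ∎

## C Proof of Theorem 3.6

**Part (a).** Consider the observable $\sigma$-field
$$\mathcal S=\sigma\bigl(\,|\mathbb E[e^{\mathrm i\omega y}\mid x]|:\ \omega\in\mathbb R\bigr).$$
We claim that $\mathcal S=\sigma(\tilde z)$ up to null sets, where $\tilde z$ is the core in (3).

We have $\mathbb E[e^{\mathrm i\omega y}\mid x]=e^{\mathrm i\omega y_0}\,\mathbb E[e^{\mathrm i\omega\tilde y}\mid\tilde z]$, which gives $\mathcal S\subseteq\sigma(\tilde z)$.

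For the converse, apply Lemma A.1 to the core, with $c=b^*$ and $\nu=0$. Since $b^*\cdot s=\tilde y-v_*\cdot\tilde z$, taking absolute values gives
$$C_n\,\bigl|\mathbb E[e^{\mathrm i\omega_n\tilde y}\mid\tilde z]\bigr|\longrightarrow \frac{g_{\tilde z}(\tilde z)}{p_{\tilde z}(\tilde z)}\quad\text{in }L^1 .$$
Here $g_{\tilde z}$ and $p_{\tilde z}$ are the densities of $\tilde z$ under $g$ and $p$. As $b^*$ has no zero entry, $g$ can be any product density. Take two Gaussians with identity covariance and different means. The logarithm of the ratio of the two limits is an affine function of $\tilde z$ with arbitrary linear part. This proves the claim.

The claim also holds for the competitor, so $\sigma(\tilde z)=\sigma(\tilde z')=\mathcal S$. Moreover,
$$\mathbb E[y\mid x]=y_0+\mathbb E[\tilde y\mid\tilde z]=y_0'+\mathbb E[\tilde y'\mid\tilde z'].$$
Thus $y_0-y_0'$ is $\mathcal S$-measurable. Each of $y_0$ and $y_0'$ is independent of $\mathcal S$. Taking the conditional expectation given $\mathcal S$ shows that their difference is constant.

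Hence $\tilde y'-\tilde y$ is constant, and we can absorb this constant into the competitor's noise. If $\mathcal S$ is trivial, both cores are empty. Otherwise, $\tilde z'$ is an almost surely injective Borel function of $\tilde z$, and Appendix B shows that this function is an affine bijection.

The linear forms $y_0$ and $\tilde z$ span $V_t$, and likewise for the competitor. This proves the stated equality.

If the $V_t$ span $\mathbb R^d$, then $z$ is almost surely an affine function of $z'$. This function is injective on a set of full measure, and both vectors have densities, so it is a bijection.

**Part (b).** By (3), $p_t(y\mid z)$ depends only on the linear forms in $V_t$. Choose linear coordinates in which none of these forms involves $z_d$. Any bijection $\phi$ that fixes the other coordinates and preserves the distribution of $z$ then preserves that of $(z,y)$ in every task. So $f\circ\phi^{-1}$ defines a competitor.

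For a non-affine example, add $1/2$ modulo $1$ to the conditional quantile of $z_d$, leaving the quantile $1/2$ fixed.

If two coordinates are free, we use the construction of Hyvärinen & Pajunen (1999). Conditionally on the others, map these two coordinates to a standard Gaussian pair by successive conditional quantile transforms. Rotate the pair by a smooth, non-zero angle function of its radius, supported in an annulus. Then transform back. The result is a diffeomorphism that equals the identity on an open set but not everywhere, so it is not affine. ∎

## D Proof of Theorem 3.7

**The component regressions span $V$.** Fix a task, and condition on the mixture component of each noise variable. Let $D$ be the diagonal matrix of the selected variances. The regression of $y$ on $z$ within this component has slope
$$v_D=(ADA^\top)^{-1}ADb.$$
Suppose that $\xi$ is orthogonal to every $v_D$. We show that $\xi\perp V$.

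For each set $I$ of $d$ linearly independent columns of $A$, let $s^I$ be the solution of $As=\xi$ supported on $I$. The Cauchy–Binet formula and Cramer's rule give (see Ben-Tal & Teboulle, 1990)
$$\det(ADA^\top)\;v_D\cdot\xi=\sum_I\det(A_I)^2\,(b\cdot s^I)\prod_{i\in I}D_{ii}.$$
The right side is multi-affine in the $D_{ii}$, and it vanishes on a grid with at least two values per coordinate. So $b\cdot s^I=0$ for every $I$.

First let $I_0$ consist of the columns of $\eta$, so that $A_{I_0}=\mathrm{Id}+\gamma w^\top$. The solution is $\eta=\xi-(w\cdot\xi)\gamma$, with $b\cdot s^{I_0}=w\cdot\xi$. Hence $w\cdot\xi=0$ and $s^{I_0}=(\xi,0,0)$.

Now let $j\in J$. We choose a vector $r$ as follows.

- If $\gamma_j\ne0$, take $r=(-\gamma,0,1)$, for which $b\cdot r=1$.
- Otherwise, choose $k$ with $B_{jk}\ne0$ and take $r=(-\beta_k-\alpha_k\gamma,\,e_k,\,0)$, for which $b\cdot r=\alpha_k\neq0$.

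In both cases $Ar=0$ and $r_j\ne0$. Exchanging $\eta_j$ for $\varepsilon$ or $u_k$, respectively, gives a basis $I$ with $s^I=s^{I_0}-(\xi_j/r_j)r$. Since $b\cdot s^I=0$, we get $\xi_j=0$. Thus $\xi\perp V$.

**Finitely many affine pieces.** In both models, the distribution of $y$ given $x$ is a finite Gaussian mixture with positive weights. Such a mixture determines its set of components (Teicher, 1963). So, for almost every $z$, each true component mean equals one of the competitor's component means at $\phi(z)$.

Across the tasks, choose $d$ true components with linearly independent slopes. Solving for $z$ shows that, at almost every point, $\phi^{-1}$ agrees with one of finitely many affine maps $\psi_l$.

Discard the maps that apply only on null sets. Each remaining $\psi_l$ is injective on a set $E_l$ of positive measure, and $\psi_l(E_l)$ has positive measure. Hence $d'=d$ and $\psi_l$ is invertible. In every task, the change of variables formula gives
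$$p'_t(z',y)=|\det\nabla\psi_l|\;p_t(\psi_l(z'),y)$$
almost everywhere on $E_l\times\mathbb R$. Both sides are analytic, so they agree everywhere. This continuation step is as in Kivva et al. (2022). The maps $\phi_l=\psi_l^{-1}$ have the stated properties.

**Continuous injective $\phi$.** The closed sets $\{\phi=\phi_l\}$ cover $\mathbb R^d$. The index $l$ is therefore locally constant outside the finitely many proper affine subspaces on which two of the maps agree.

Consider a point that lies on just one of these subspaces, and suppose that this subspace is a hyperplane. Let $\phi_l$ and $\phi_{l'}$ be the maps on its two sides. Then $\phi_l^{-1}\circ\phi_{l'}$ fixes the hyperplane pointwise and preserves the mean and covariance of $z$. After whitening, it is the identity or a reflection. A reflection would contradict the injectivity of $\phi$, so $l=l'$.

The remaining exceptional points lie in finitely many affine subspaces of codimension at least two, which do not disconnect $\mathbb R^d$. Thus $\phi$ is affine. ∎

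## E Proofs of Theorem 3.9 and Corollary 3.10

We use the following form of Kagan et al. (1973, Theorem 10.3.1). Suppose that a random vector has two representations as an affine image of independent non-constant variables, with non-zero columns. Then the column of a non-Gaussian variable in either representation is proportional to a column of the other. Proportional columns within one representation are allowed, since by Cramér's theorem merging them preserves non-Gaussianity.

**Proof of Theorem 3.9.** Let $z'=Qz+q$, and put $\bar e_j=Q^{-1}e_j$. Fix a task, and put $\bar\gamma=Q^{-1}\gamma'$. In the coordinates $(z,y)$, the competitor's columns include $(\bar\gamma,1)$ and $(\bar e_j+w'_j\bar\gamma,\,w'_j)$. Each of them is proportional to a column in (4).

Let $W=\operatorname{span}\{e_j:w_j=0\}$. Every true column with last entry zero lies in $W\times\{0\}$, so $\bar e_j\in W$ whenever $w'_j=0$. By acyclicity, $\bar\gamma\in W$, and likewise $\gamma\in W$.

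By (S1), the only true column whose first part lies in $W$ and whose last entry is non-zero is $(\gamma,1)$. Hence $\bar\gamma=\gamma$.

Now apply the shear $(z,y)\mapsto(z-\gamma y,y)$. Each $(\bar e_j,w'_j)$ is then proportional to some $(e_i,w_i)$ or to some $(\beta_k,\theta_k)$. This holds in every task, and $\bar e_j$ does not depend on the task. By (S2), $\bar e_j$ is proportional to some $e_i$. So $Q$ is a permutation and scaling matrix.

By (S1), no $\beta_k$ is proportional to $e_i$. Therefore $(\bar e_j,w_j')$ is proportional to $(e_i,w_i)$ in every task. This gives $w'_j=w\cdot\bar e_j$, that is, $w'=Q^{-\top}w$. ∎

**Proof of Corollary 3.10.** The first assertion combines Theorems 3.4 and 3.9.

For the converse, suppose first that there are no hidden variables. Since there are at least two causes, $\dim V\le d-1$, and Theorem 3.6(b) applies.

Otherwise, choose $k$ and a cause $j$ with $B_{jk}\neq0$. We exchange the roles of $u_k$ and $\eta_j$, as in Hoyer et al. (2008). Let $Q^{-1}$ be the identity matrix with column $j$ replaced by $\beta_k$, and let $\tilde B$ be $B$ with column $k$ replaced by $e_j$. Put
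$$\eta'_j=u_k,\qquad u'_k=\eta_j,\qquad w'_j=\theta_k,\qquad\theta'_k=w_j,$$
and leave all other entries unchanged.

Since $\gamma_j=0$, we have $Q\gamma=\gamma$. Thus $z'=Qz$ satisfies (1) with
$$\gamma'=\gamma,\qquad B'=Q\tilde B,\qquad \alpha'=\theta'-B'^\top w',\qquad f'=f\circ Q^{-1}.$$
This is a competitor with the same noise densities. By (S1), $Q$ is not a permutation and scaling matrix. ∎
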